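# Finding All Pairs of Total and Direct Effects in the Presence of Hidden Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

When a causal network is unknown and all common causes are measured, observational data leave finitely many possible pairs of total and direct effects of a treatment on a response. We find the exact set of possible pairs when arbitrary hidden confounding is allowed, for faithful linear Gaussian models. The set always has one of six forms: a point, a line in one of three directions, two crossing lines, or the whole plane. It can be computed in polynomial time from the partial ancestral graph and the covariance matrix, without enumerating equivalent graphs. We also solve the identification problem for every continuous function of the causal coefficients. The joint effect of each variable's visible parents on that variable is identified, and a quantity is identified if and only if it is a function of these effects. This gives a complete criterion for all path-specific effects. Finally, we determine how the set of pairs changes under selection bias that the conditional independence relations do not reveal.

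**Keywords:** causal networks, hidden variables, partial ancestral graphs, total effects, direct effects, indirect effects

## 1. Introduction

A mediation analysis asks how much of the effect of a treatment on a response is direct and how much passes through other variables (Pearl, 2001). The answer depends on the causal network, which observational data determine only up to Markov equivalence. The total and direct effects must then be studied together, because a possible value of one need not occur with every possible value of the other.

For directed acyclic graphs (DAGs) without hidden variables, Maathuis et al. (2009) list the possible total effects, Nandy et al. (2017) treat joint interventions, and Liu et al. (2020) list the possible pairs of total and direct effects. Liu et al. leave hidden variables and selection bias as an open direction. With hidden variables, the equivalence class consists of maximal ancestral graphs (MAGs) and is summarized by a partial ancestral graph (PAG). Enumerating the MAGs does not solve the problem, since a directed edge of a MAG may conceal confounding of any strength.

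Several approaches draw causal conclusions from a PAG. Malinsky and Spirtes (2017) and Wang et al. (2023) list total effects obtainable by covariate adjustment. Complete criteria are known for adjustment (Perković et al., 2018) and for nonparametric identification of interventional distributions (Jaber et al., 2019), also under selection bias (Chen and Mooij, 2026). Park and Lee (2026) treat counterfactuals, including the nested ones used in mediation, and Bellot (2024) derives bounds for discrete variables. These criteria do not exploit linearity, and none of these works describes the joint values of unidentified effects. The identification theory of linear models mostly assumes a known graph (Drton et al., 2011; Foygel et al., 2012) or non-Gaussian errors (Tramontano et al., 2024).

In this paper, we first describe all coefficient matrices that can explain a given covariance matrix (Theorem 4). From this description we obtain the exact set of pairs (Theorem 6). The joint set can be informative when both marginal sets are the whole real line. For instance, the data may determine the indirect effect alone, or may show that either the direct or the indirect effect has a specified value without showing which. We then find one matrix that carries all identified information about the coefficients (Theorem 8), and we extend the result on pairs to selection bias (Theorem 10).

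We build on several earlier ideas. Visible edges and their relation to confounding are due to Zhang (2008b). MAGs with the fewest bidirected edges were used by Zhang and Spirtes (2005), and Bellot (2024) combined them with maximally confounded diagrams. Matrix groups defined by nested neighborhoods appear in Draisma et al. (2013). Guo and Perković (2022) give an identified reparametrization for linear models without hidden variables.

Section 2 fixes the notation, Section 3 states the results, Section 4 gives examples, and Section 5 discusses their scope. Appendix A lists the published results that we use, and Appendix B contains the proofs.

## 2. Notation and Definitions

A *mixed graph* on a finite set $V$ has directed and bidirected edges and no directed cycle. Two vertices may carry one edge of each kind. We write $pa(v)$ for the parents of $v$ and call $u$ a *spouse* of $v$ if $u\leftrightarrow v$. The set $An(W)$ of ancestors of $W$ includes $W$, and $W$ is *ancestral* if $An(W)=W$. Two graphs are *Markov equivalent* if they have the same m-separations (Richardson, 2003).

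A *MAG* is a mixed graph in which no vertex is an ancestor of one of its spouses and every nonadjacent pair can be m-separated. The *PAG* $P$ of an equivalence class of MAGs shows the arrowheads and tails common to the class and has circles elsewhere. An edge with two circles is a *circle edge*. The connected components of the graph of circle edges are called *components*. They play the role of the chain components of an essential graph.

Let $Q$ be the graph obtained from $P$ by replacing each $u\circ\!\!\to v$ with $u\to v$. Orienting the circle edges of $Q$ without creating cycles or v-structures among them gives a MAG of the class, which we call *canonical*. A vertex is a *source* of a canonical MAG if it has no parent in its own component. One vertex in each component can be prescribed as a source.

Let $\xi=(\xi_v)_{v\in V}$ be a centered Gaussian vector with positive definite covariance $\Sigma$. A linear causal model is an equation $\xi=\Lambda\xi+\varepsilon$, in which correlated errors represent hidden confounding. The matrix $\Lambda$ is *supported* on a mixed graph $G$ if $\Lambda_{vu}\ne0$ only when $u\to v$. It *fits* $G$ if, in addition, two distinct entries of $\varepsilon=(I-\Lambda)\xi$ are correlated only when their vertices are spouses.

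**Definition 1 (Possible coefficient matrix)** *A mixed graph is compatible with $\Sigma$ if its m-separations are exactly the conditional independence relations of $\xi$. A matrix is possible if it fits some compatible graph. The set of possible matrices is denoted by $\mathcal L(\Sigma)$.*

We assume throughout that a compatible graph exists, and $P$ denotes the PAG of the compatible MAGs. For a compatible MAG $M$, let $\Lambda_M$ be the matrix whose row $v$ contains the coefficients of the regression of $\xi_v$ on its parents in $M$. Let $X$ be the treatment and $Y\neq X$ the response.

**Definition 2 (Total, direct and indirect effects)** *The effects of $X$ on $Y$ are*
$$TE=[(I-\Lambda)^{-1}]_{YX},\qquad DE=\Lambda_{YX},\qquad IE=TE-DE.$$

For a directed path $\pi$, let $\Lambda^\pi$ be the product of its coefficients. A *path-specific effect* is a sum $\sum_\pi c(\pi)\Lambda^\pi$ with fixed real weights $c(\pi)$. The sum runs over the paths from $X$ to $Y$ that are directed in some canonical MAG. By Theorem 4 below, no other paths can contribute, so the three effects above are special cases.

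**Definition 3 (Visible parents)** *A witness for an edge $u\to v$, in a MAG or in $Q$, is a path*
$$c\ast\!\!\to q_k\leftrightarrow\cdots\leftrightarrow q_0=u,\qquad k\ge0,$$
*such that $q_i\to v$ for all $i$ and $c\ne v$ is not adjacent to $v$. Here $\ast$ is a tail or an arrowhead. An edge of a MAG is visible if it has a witness and invisible otherwise. We write $vis(v)$ for the set of $u$ such that $u\to v$ has a witness in $Q$.*

We write $u\rightsquigarrow v$ if $u$ and $v$ are adjacent in $P$, their edge has no arrowhead at $u$, and $u\notin vis(v)$. In particular, a circle edge gives both $u\rightsquigarrow v$ and $v\rightsquigarrow u$.

## 3. Finding All Pairs of Total and Direct Effects for a Partial Ancestral Graph

Section 3.1 gives a global description of $\mathcal L(\Sigma)$, and Section 3.2 finds the pairs without enumeration. Sections 3.3 and 3.4 treat general effects and selection bias.

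### 3.1. The Global Description of All Possible Models

For a set $B$ of directed edges of a MAG $L$, let $L+B$ be the graph obtained by adding $u\leftrightarrow v$ for each $u\to v$ in $B$. Call $B$ *valid* if $L+B$ is Markov equivalent to $L$. Let $\mathcal U(B)$ be the affine space of matrices $U$ with unit diagonal whose other entries $U_{vu}$ vanish unless $u\to v$ is in $B$.

Suppose that $\Lambda$ is supported on a canonical MAG in which $u\to v$ is invisible. A *move* along this edge subtracts $t$ times row $u$ of $I-\Lambda$ from row $v$, for some real $t$. It replaces $\varepsilon_v$ by $\varepsilon_v-t\varepsilon_u$. As $t$ varies, the result runs through a line.

**Theorem 4** *We have*
$$\mathcal L(\Sigma)=\bigcup_{L\text{ canonical}}\ \bigcup_{B\text{ valid for }L}\{I-U(I-\Lambda_L):U\in\mathcal U(B)\}.\tag{1}$$
*Any two possible matrices are connected by finitely many moves whose lines lie entirely in $\mathcal L(\Sigma)$.*

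**Corollary 5** *Every path-specific effect either is constant on $\mathcal L(\Sigma)$ or takes every real value on it.*

Thus, if two compatible DAGs or MAGs give different values of an effect, no bound on that effect is valid once hidden confounding is allowed.

### 3.2. The Local Approach for Finding All Effect Pairs

Fix any canonical MAG $L^*$ in which $X$ is a source, and put
$$T^*=(I-\Lambda_{L^*})^{-1},\qquad \tau=T^*_{YX},\qquad \delta=(\Lambda_{L^*})_{YX}.$$
Consider the following conditions.

- **(C1)** $X\rightsquigarrow Y$.
- **(C2)** $X$ is adjacent to $Y$, and $u\rightsquigarrow Y$ for some neighbor $u$ of $X$ whose edge with $X$ has no arrowhead at $X$ in $P$.
- **(C3)** $X\rightsquigarrow w$ and $T^*_{Yw}\ne0$ for some $w\ne Y$.

They express that confounding is possible between the treatment and the response, between a mediator and the response, and between the treatment and a mediator, respectively.

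**Theorem 6** *The set of pairs $(TE,DE)$ attained on $\mathcal L(\Sigma)$ is exactly as follows.*

| Conditions that hold | Set of possible pairs |
|---|---|
| none | the point $(\tau,\delta)$ |
| (C1) only | the line $IE=\tau-\delta$ |
| (C2) only | the line $TE=\tau$ |
| (C3) only | the line $DE=\delta$ |
| (C1) and (C3) only | the union of the lines $IE=\tau-\delta$ and $DE=\delta$ |
| (C2) and at least one other | the plane $\mathbb R^2$ |

The theorem holds for every $\Sigma$ that has a compatible graph. No further genericity is assumed.

---
**Algorithm 1** Finding all possible effect pairs

**Input:** $X$, $Y$, the PAG $P$ and the covariance $\Sigma$.
**Output:** The set of possible pairs $(TE,DE)$.

1. Form $Q$ and find $vis(v)$ for $v=Y$ and for the neighbors $v$ of $X$.
2. Orient each component by maximum cardinality search, starting at $X$ in its component, to obtain $L^*$.
3. Regress each variable on its parents in $L^*$, and compute $T^*$, $\tau$ and $\delta$.
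4. Check (C1) to (C3) and **return** the set given by Theorem 6.
---

**Remark 7** *A witness can be found by breadth-first search, so the algorithm needs $O(|V|^4)$ arithmetic operations. Only part of the graph matters. All vertices of a witness for $u\to v$, except the first, are parents of $v$. Also, $T^*_{Yw}$ is the coefficient of $\varepsilon_w$ in the regression of $\xi_Y$ on the errors of $w$ and of the vertices linked to $w$ by bidirected paths in $L^*$.*

### 3.3. Finding All Identified Effects

Define a matrix $\Gamma(\Lambda)$ as follows. For $p\in vis(v)$, let $\Gamma_{vp}$ be the sum of $\Lambda^\pi$ over the directed paths from $p$ to $v$ with no interior vertex in $vis(v)$. All other entries are zero. Row $v$ is the effect on $v$ of a joint intervention on $vis(v)$.

A function $f$ of the coefficient matrix is *identified* by $P$ if it is constant on $\mathcal L(\Sigma)$ for every $\Sigma$ whose PAG is $P$.

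**Theorem 8**

1. *The matrix $\Gamma(\Lambda)$ is identified. It equals $\Gamma(\Lambda_L)$ for any canonical MAG $L$.*
2. *A continuous function $f$ is identified if and only if $f(\Lambda)=f(\Gamma(\Lambda))$ for every $\Lambda$ supported on a canonical MAG.*
3. *A polynomial $f$ that is not identified is nonconstant on $\mathcal L(\Sigma)$ for almost every $\Sigma$ whose PAG is $P$.*

"Almost every" refers to the coefficients and error covariances of any canonical MAG. These parametrizations differ by smooth changes of coordinates.

For path-specific effects, the criterion is combinatorial. Given a directed path $\pi$ from $X$ to $Y$, start at $v=Y$ and jump to the nearest earlier vertex of $\pi$ that belongs to $vis(v)$. Repeat from that vertex for as long as possible. If the process ends at $X$, call $\pi$ *anchored*, and let $\bar\pi$ be the directed path formed by the visited vertices.

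**Corollary 9** *The effect $\sum_\pi c(\pi)\Lambda^\pi$ is identified if and only if $c(\pi)=c(\bar\pi)$ for every anchored path and $c(\pi)=0$ for every other path.*

### 3.4. Allowing for Selection Bias

A *selection model* is a linear Gaussian model fitting a mixed graph $G$ on $V\cup S$, where the vertices of $S$ have no children, with two properties. First, the covariance of $\xi_V$ given $\xi_S$ is $\Sigma$. Second, $a$ and $b$ are independent given $C$ under $\Sigma$ exactly when $C\cup S$ m-separates them in $G$. Effects are computed from the $V\times V$ block $\Lambda$ of the coefficient matrix, so they refer to the population before selection. We allow $S=\emptyset$, and we still assume that some graph without selection is compatible with $\Sigma$.

**Theorem 10** *Every selection model has the value of $\Gamma$ given by Theorem 8. The set of pairs $(TE,DE)$ over all selection models is the set given by Theorem 6, with one exception: if that set consists of two lines and $P$ has no arrowhead at $X$, it becomes the plane.*

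## 4. Illustrative Examples

All six forms occur. In Table 1, $\Sigma$ is faithful to the listed DAG, but the analyst does not know that hidden variables are absent.

| No. | Generating DAG | Conditions | Possible pairs |
|---|---|---|---|
| 1 | $X\to Z\to Y$, $X\to Y$ | (C1) and (C2) hold | the plane |
| 2 | No. 1 with $A\to X\leftarrow B$ | (C2) only | $TE=\tau$ |
| 3 | No. 2 with $C\to Z$ | none | one point |
| 4 | No. 3 with $A\to Y\leftarrow B$ | (C1) only | $IE=\tau-\delta$ |
| 5 | $X\to Z\to Y$ | (C3) only | $DE=0$ |
| 6 | $X\to Z_1\to Z_2\to Y$, $X\to Y$ | (C1) and (C3) only | two lines |

*Table 1: One example of each form in Theorem 6.*

**Example 1** In No. 4, the edges $X\to Z$ and $Z\to Y$ have the witnesses $A\to X$ and $C\to Z$, while $X\to Y$ has none. The total and direct effects can each take any value, yet their difference is determined by the data.

**Example 2** In No. 6, let all coefficients equal 1. Without hidden variables, the possible pairs are $(2,1)$ and $(1,1)$. With hidden variables, the exact conclusion is
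$$DE=1\quad\text{or}\quad IE=1.$$
Either $X\to Y$ or $X\to Z_1$ may be confounded. They cannot both be confounded, because the path $Z_1\leftrightarrow X\leftrightarrow Y$ would make $Z_1$ and $Y$ impossible to m-separate. Each of the three effects can separately take any value, so no analysis of one effect at a time reaches this conclusion. By Theorem 10, the conclusion is lost if selection is also allowed.

## 5. Conclusions and Discussions

For faithful linear Gaussian models with hidden confounding, we have found all possible coefficient matrices, all possible pairs of total and direct effects, and all identified continuous functions of the coefficients. Regressions in one canonical MAG suffice to compute the pairs and every identified quantity.

The results take the PAG and the population covariance as inputs. We have not studied learning the relevant part of the PAG from a finite sample. Theorem 10 does not cover independence patterns that can only be explained by selection. Finally, we represent confounding by correlated errors. Explicit Gaussian hidden variables can impose additional inequalities on the error covariance (Drton and Yu, 2010). Our sets still contain the true values in that smaller model class, but we do not claim that they are sharp there.

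## Appendix A. Known Results

Let $W$ be ancestral in a mixed graph and let $v\in W$. The *district* $D_W(v)$ consists of $v$ and the vertices linked to $v$ by bidirected paths within $W$. Its *closure* is $cl_W(v)=D_W(v)\cup pa(D_W(v))$. Two distinct vertices are *joined in $W$* if they lie in a common closure. They are *inseparable* if no set m-separates them.

**(F1)** A set $C$ m-separates $a$ and $b$ if and only if it separates them in the undirected graph of pairs joined in $An(\{a,b\}\cup C)$ (Richardson, 2003). We use three immediate consequences.

- Two vertices are joined in an ancestral set exactly when the rest of that set does not m-separate them.
- Vertices $a,b$ are inseparable exactly when they are joined in $An(\{a,b\})$.
- Graphs with the same ancestral sets, and the same joined pairs in each, are Markov equivalent.

**(F2)** Every mixed graph has a unique Markov equivalent MAG with the same ancestor relation. Its adjacent pairs are the inseparable pairs (Richardson and Spirtes, 2002). We call it the MAG of the graph.

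**(F3)** If a matrix fits $G$, every m-separation of $G$ holds as a conditional independence. For parameters outside a proper algebraic subset, there are no other conditional independences (Spirtes et al., 1998). If the m-separations of a MAG hold in a Gaussian distribution, some matrix fits that MAG (Richardson and Spirtes, 2002, Section 8).

**(F4)** Equivalent MAGs have the same unshielded colliders. The graph of circle edges of $P$ is chordal, and every canonical orientation is a MAG of the class. If $P$ contains $a\ast\!\!\to b$ and a circle edge between $b$ and $b'$, it contains $a\ast\!\!\to b'$, where $\ast$ is any mark (Zhang, 2008a, in particular Theorem 2 and Lemma A.1).

**(F5)** A chordal graph can be oriented without v-structures along an ordering that begins with any prescribed vertex or ordered edge (Blair and Peyton, 1993). Any two acyclic orientations without v-structures are connected through such orientations by reversals of *covered* edges, that is, edges $a\to b$ with $pa(b)=pa(a)\cup\{a\}$ (Chickering, 1995).

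**(F6)** The rules that produce the arrowheads of $P$ remain sound under selection. Hence a vertex with an arrowhead in $P$ is not an ancestor of $S$ in any selection model (Zhang, 2008a).

## Appendix B. Detailed Proofs

### B.1. Invisible Edges and Components

The first lemma recasts the relation between invisibility and confounding in Zhang (2008b).

**Lemma 11** *For an edge $u\to v$ of a MAG $M$, the following are equivalent.*

1. *The edge is invisible.*
2. *For every ancestral $W\ni v$, either $D_W(u)=D_W(v)$ or $cl_W(u)\subseteq pa(v)$.*
3. *For every ancestral $W\ni v$, $cl_W(u)\subseteq cl_W(v)$.*
4. *The set $\{u\to v\}$ is valid.*
5. *The edge belongs to some valid set.*

*If they hold, then $pa(u)\subseteq pa(v)$. If $u\to w$ and $w\to v$ are invisible, then $u\to v$ is an invisible edge.*

**Proof** Assume (1) and $D_W(u)\ne D_W(v)$. We show that each $q\in D_W(u)$ is a parent of $v$, by induction on its bidirected distance from $u$. Suppose that $q\leftrightarrow q'\leftrightarrow\cdots\leftrightarrow u$, where all vertices after $q$ are parents of $v$. Then $q$ is adjacent to $v$, since otherwise this path is a witness. The edge is not $q\leftrightarrow v$, because the districts differ. It is not $v\to q$, because $q'$ would be an ancestor of its spouse. Hence $q\to v$. A parent of a vertex of $D_W(u)$ is likewise adjacent to $v$, and being an ancestor of $v$, it is a parent. This proves (2), which implies (3).

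Under (3), adding $u\leftrightarrow v$ merges at most two districts, and their closures are nested. No new pair is joined, so (4) follows from (F1). Clearly (4) implies (5). Under (5), a witness extended by $u\leftrightarrow v$ would make $c$ and $v$ joined in $An(\{c,v\})$ in a graph equivalent to $M$. They would then be adjacent in $M$. This proves (1).

For $W=An(v)$ we have $D_W(v)=\{v\}$, so (2) gives $pa(u)\subseteq pa(v)$. The last assertion follows from this inclusion and (3). ∎

**Lemma 12**

1. *If $a\to b$ or $a\leftrightarrow b$ in $Q$, then $a$ has an edge of the same kind to every vertex in the component of $b$. All edges within a component are circle edges, and a directed path of a canonical MAG never returns to a component that it has left.*
2. *An edge $u\to v$ of a canonical MAG is invisible if and only if $u\rightsquigarrow v$ and all parents of $u$ in its own component are adjacent to $v$.*
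3. *If $u\in vis(v)$, and $u'$ lies in the component of $u$ and is a parent of $v$ in some canonical MAG, then $u'\in vis(v)$.*
4. *If $v$ and $v'$ lie in the same component, then $vis(v)=vis(v')$.*

**Proof** (1) Let $b'$ share a circle edge with $b$. By (F4), $a\ast\!\!\to b'$. If the kinds differ, say $a\leftrightarrow b$ and $a\to b'$, then $a$ is an ancestor of its spouse in a canonical MAG with $b'\to b$, which is impossible. The edge therefore propagates along paths of circle edges. If $a$ were in the component, propagation would put an arrowhead on a circle edge at $a$. Finally, a directed path that leaves a component at $b$ and returns from an outside vertex $a$ would form a cycle with $a\to b$.

(2) A witness in $Q$ is a witness in every canonical MAG, and so is an edge into $u$ from a parent not adjacent to $v$. Conversely, take a shortest witness in the canonical MAG. Suppose that its first edge is a circle edge of $P$. If $k\geq1$, part (1) gives $c\leftrightarrow q_{k-1}$ and hence a shorter witness. So $k=0$, and $c$ is a parent of $u$ in its component that is not adjacent to $v$.

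Otherwise the whole path belongs to $Q$. No $q_i$ lies in the component of $v$, since part (1) would then give $q_{i+1}\leftrightarrow v$ if $i<k$, and would make $c$ adjacent to $v$ if $i=k$. Thus every edge $q_i\to v$ belongs to $Q$, and $u\in vis(v)$.

(3) The edge $u'\to v$ is in $Q$, because $v$ lies outside the component of $u$. If $u'$ is on the witness for $u\to v$, truncate the witness there. Otherwise replace its last vertex by $u'$, using (1).

(4) Take a witness in $Q$ for $u\to v$. By (1), $q_i\to v'$ for all $i$. The vertex $c$ is outside the component of $v$, since otherwise $q_k\to c$. An edge $c\ast\!\!\to v'$ would make $c$ adjacent to $v$. An edge $v'\to c$ would give $q_k\to v'\to c\ast\!\!\to q_k$, which cannot occur in a MAG. So the same path is a witness for $u\to v'$. ∎

### B.2. Proofs of Theorem 4 and Corollary 5

If $M$ is a compatible MAG, then $\Lambda_M$ is the unique matrix that fits $M$. Existence follows from (F3). For uniqueness, $\varepsilon_v$ is uncorrelated with the errors of all other ancestors of $v$, and hence with the parents of $v$.

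Call a compatible graph *saturated* if no edge can be added without losing compatibility or changing the ancestor relation. Every compatible graph extends to a saturated graph with the same MAG. Write $sp[v]$ for the set consisting of $v$ and its spouses.

**Lemma 13** *Let $H$ be saturated, with MAG $M$. Then $H=M+B$ for a transitive set $B$ of invisible edges, and $sp[u]\subseteq sp[v]$ in $H$ for every $u\to v$ in $B$. The matrices that fit $H$ are exactly $I-U(I-\Lambda_M)$ with $U\in\mathcal U(B)$.*

**Proof** By (F1), $H$ contains every edge whose addition preserves the ancestor relation and all closures. Let $a,b$ be adjacent in $M$, so that they are joined in $W=An(\{a,b\})$ in $H$.

If $a\to b$ in $M$, then $b$ has no child in $W$, so $a\in cl_W(b)$. This persists in every ancestral set containing $b$, and therefore $a\to b$ is in $H$. If $a\leftrightarrow b$ in $M$, neither vertex has a child in $W$. They share a district of $W$ and of every larger ancestral set, so $a\leftrightarrow b$ is in $H$. Conversely, the endpoints of every edge of $H$ are inseparable. Thus $H=M+B$ for a valid set $B$, whose edges are invisible by Lemma 11.

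Let $u\to v$ be in $B$ and let $s\neq v$ be a spouse of $u$. Every ancestral set containing $s$ and $v$ contains the path $s\leftrightarrow u\leftrightarrow v$. Hence $s\leftrightarrow v$ is in $H$, which proves $sp[u]\subseteq sp[v]$. If $v\to w$ is also in $B$, then $u$ is both a spouse and an ancestor of $w$, so $u\to w$ is in $B$. Thus $B$ is transitive and $\mathcal U(B)$ is a group.

Suppose that $\Lambda$ fits $H$ and $U\in\mathcal U(B)$. The matrix $I-U(I-\Lambda)$ is supported on $H$, because $pa(u)\subseteq pa(v)$ along $B$. Its errors are $U\varepsilon$. If entries $v$ and $w$ of $U\varepsilon$ are correlated, there are $u,u'$ with $U_{vu}U_{wu'}\ne0$ and $u'\in sp[u]$. Then $u'\in sp[v]$, and so $v\in sp[u']\subseteq sp[w]$. Hence the new matrix fits $H$. In particular, all the stated matrices fit $H$.

Conversely, let $\Lambda$ fit $H$. Let $\varepsilon'_v$ be the residual of $\varepsilon_v$ on the errors $\varepsilon_u$ with $u\to v$ in $B$. Then $\varepsilon'=U\varepsilon$ for some $U\in\mathcal U(B)$. For $u\to v$ in $B$, transitivity puts $\varepsilon'_u$ in the span of the regressors for $v$, so $\varepsilon'_u$ and $\varepsilon'_v$ are uncorrelated. Therefore $I-U(I-\Lambda)$ fits $M$ and equals $\Lambda_M$. Since $U^{-1}\in\mathcal U(B)$, the proof is complete. ∎

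**Proof of Theorem 4** If $B$ is valid for $L$, extend $L+B$ to a saturated graph. Lemma 13 shows that the corresponding set in (1) lies in $\mathcal L(\Sigma)$.

Conversely, a possible $\Lambda$ fits a saturated graph $H$, with MAG $M$. Orient the circle edges of $Q$ along a topological order of $M$. A v-structure among these edges would be an unshielded collider of $M$, whose arrowheads would appear in $P$. So we obtain a canonical MAG $L$. It contains all directed edges of $M$, and its other edges are bidirected in $M$.

We claim that $H\cup L$ is compatible. It has the same ancestral sets as $L$, and each such set $W$ is ancestral in $H$. Every added edge is a directed edge between spouses of $H$, so $H\cup L$ and $H$ have the same closures in $W$. Since $H$ and $L$ are equivalent, they have the same joined pairs in $W$, by (F1). The claim follows from (F1) again.

Extend $H\cup L$ to a saturated graph. Its MAG is $L$, and $\Lambda$ fits it. Lemma 13 now proves (1), and shows that the union may be restricted to the *saturated pieces*, for which $L+B$ is saturated.

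For transitive $B$, row elimination shows that $\mathcal U(B)$ is generated by the matrices $I-tE_{vu}$ with $u\to v$ in $B$. Here $E_{vu}$ is a matrix unit. So each point of a saturated piece is connected to $\Lambda_L$ by moves whose lines stay in that piece.

By (F5), it remains to connect $\Lambda_L$ and $\Lambda_{L'}$ when $L'$ arises by reversing an edge $a\to b$ that is covered within its component. By Lemma 12, the edge is invisible in both graphs, and $Z=pa_L(a)=pa_{L'}(b)$ is the set of other parents of either endpoint. The move from $\Lambda_L$ that sets the coefficient of $a\to b$ to zero leaves an error at $b$ that is uncorrelated with $\xi_Z$. In the resulting matrix, rows $a$ and $b$ are therefore the regressions on $\xi_Z$. The symmetric move from $\Lambda_{L'}$ gives the same matrix. Both lines lie in $\mathcal L(\Sigma)$ by Lemma 11(4) and (1). ∎

**Proof of Corollary 5** A directed path uses at most one entry from each row of $\Lambda$, so the effect is affine on the line of any move. If it is nonconstant on $\mathcal L(\Sigma)$, Theorem 4 gives such a line in $\mathcal L(\Sigma)$ on which it is nonconstant. ∎

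### B.3. Proof of Theorem 6

For a canonical MAG $L$, write $T^L=(I-\Lambda_L)^{-1}$ and $\varepsilon^L=(I-\Lambda_L)\xi$, and let $(\tau_L,\delta_L)$ be the effect pair of $\Lambda_L$. Write $\varepsilon^*$ for the errors of $L^*$.

**Lemma 14** *If $X$ is a source of $L$, then $\tau_L=\tau$. If $X\to w$ is invisible in $L$, then column $w$ of $T^L$ is a linear combination of those columns $a$ of $T^*$ for which $X\rightsquigarrow a$ and $a$ lies in the component of $w$.*

**Proof** Let $K$ be a component and $Z$ its common set of outside parents. For $N\subseteq K$, let $\mathcal E_N$ be the space of linear combinations of $\xi_{N\cup Z}$ that are uncorrelated with $\xi_Z$. It has dimension $|N|$. There are no bidirected edges within $K$, so the errors $\varepsilon^L_a$, $a\in K$, form an orthogonal basis of $\mathcal E_K$ for every $L$.

It follows that $\varepsilon^*=\Phi\varepsilon^L$ and $T^L=T^*\Phi$, where $\Phi$ is block diagonal over the components. Within a block,
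$$\Phi_{aw}=\operatorname{Cov}(\varepsilon^*_a,\varepsilon^L_w)/\operatorname{Var}(\varepsilon^L_w).$$
If $X$ is a source of $L$, then $\varepsilon^L_X=\varepsilon^*_X$, which gives the first assertion.

Now let $K$ be the component of $w$. If $X\notin K$, Lemma 12 gives $X\rightsquigarrow a$ for all $a\in K$. If $X\in K$, let $N$ consist of $X$ and its neighbors in $K$. Since there are no v-structures within $K$, a child of $X$ in $K$ has all its parents in $N\cup Z$. Hence $\varepsilon^L_w\in\mathcal E_N$, and the errors $\varepsilon^*_a$, $a\in N$, form a basis of $\mathcal E_N$. Moreover, $\varepsilon^L_w$ is uncorrelated with $\varepsilon^*_X$, because $\{X\}\cup Z\subseteq pa_L(w)$. Thus $\Phi_{aw}=0$ unless $a\in N\setminus\{X\}$, and these vertices satisfy $X\rightsquigarrow a$. ∎

**Proof of Theorem 6** We begin with three observations.

(a) *Condition (C2) holds if and only if some canonical MAG contains $X\to u\to Y$ with $u\to Y$ invisible. This MAG can be chosen with $X$ as a source.* Such a MAG has $X\in pa(u)\subseteq pa(Y)$, which gives (C2). Conversely, take $u$ from (C2). If $X$ and $u$ lie in different components, make both sources. Otherwise begin the ordering of their component with $X,u$. In both cases Lemma 12(2) applies.

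(b) *If a canonical MAG contains $X\to Y\leftarrow u$, with $u\ne X$ in the component of $Y$, then (C2) holds.* Indeed, $u\rightsquigarrow Y$. If $X$ is outside the component, then $X\to u$ in $Q$. If it is inside, the absence of v-structures gives a circle edge between $X$ and $u$.

(c) *Suppose that (C3) fails and that (C1) and (C2) do not both hold. Then $T^L_{Yw}=0$ whenever $X\to w$ is invisible in a canonical $L$ and $w\ne Y$.* Otherwise Lemma 14 gives a vertex $a$ in the component of $w$ with $X\rightsquigarrow a$ and $T^*_{Ya}\ne0$. Since (C3) fails, $a=Y$, so (C1) holds. A directed path from $w$ to $Y$ in $L$ stays in their component. Applying (b) to its last edge gives (C2), a contradiction.

*The stated lines are attained.* Under (C1), a move from $\Lambda_{L^*}$ along $X\to Y$ gives the pair $(\tau+t,\delta+t)$. Under (C3), a move along $X\to w$ gives $(\tau+tT^*_{Yw},\delta)$. Under (C2), take $L$ from (a), with $X$ a source. A move along $u\to Y$ gives $(\tau,\delta_L-t(\Lambda_L)_{uX})$, by Lemma 14. The regression coefficient $(\Lambda_L)_{uX}$ is nonzero, because adjacent vertices are dependent given every set.

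*The plane is attained.* Suppose that (C2) and another condition hold, and keep this $L$ and $u$. If (C1) holds, put $w=Y$. Otherwise apply Lemma 14 with $L$ and $L^*$ exchanged to the vertex in (C3). This gives $w\ne Y$ with $X\rightsquigarrow w$ and $T^L_{Yw}\ne0$. In this case $w\ne u$, since otherwise transitivity would make $X\to Y$ invisible. In both cases $X\to w$ is invisible in $L$.

We show that $B=\{X\to w,\ u\to Y\}$ is valid. Fix an ancestral set $W$. For each edge of $B$ within $W$, draw an arrow from the district of its tail to the district of its head, omitting loops. Closures increase along these arrows, by Lemma 11. Unless two arrows have the same tail and different heads, each group of merged districts has a member whose closure contains all the others, so no new pair is joined.

In the excepted case, $w\ne Y$ and $D_W(X)=D_W(u)\ne D_W(Y)$. By Lemma 11(2), a bidirected path links $X$ to $u$ within $pa(Y)$. Thus $cl_{W'}(X)=cl_{W'}(u)\subseteq cl_{W'}(Y)$ for every ancestral $W'\ni Y$. This makes $X\to Y$ invisible, so (C1) holds, contrary to $w\ne Y$. Hence $B$ is valid.

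For $U=I-sE_{wX}-tE_{Yu}$ we have $U^{-1}=I+sE_{wX}+tE_{Yu}$. The corresponding pair is
$$\bigl(\tau+sT^L_{Yw},\ \ \delta_L+s\mathbf 1_{\{w=Y\}}-t(\Lambda_L)_{uX}\bigr),$$
and these pairs cover $\mathbb R^2$.

*No other pairs occur when at most one condition holds.* On a saturated piece, with $\bar U=U^{-1}\in\mathcal U(B)$,
$$TE=\tau_L+\bar U_{YX}+\sum_{w\ne X,Y}T^L_{Yw}\bar U_{wX},\tag{2}$$
$$DE=\delta_L-U_{YX}+\sum_{u\ne X,Y}U_{Yu}(\Lambda_L)_{uX}.\tag{3}$$
If (C1) fails, then $U_{YX}=\bar U_{YX}=0$. If (C2) fails, then (a) shows that the sum in (3) vanishes and that $(U\bar U)_{YX}=0$ reduces to $\bar U_{YX}=-U_{YX}$. Under the hypothesis of (c), the sum in (2) vanishes.

Consequently, $IE$ is constant on every piece if only (C1) holds, $TE$ if only (C2) holds, and $DE$ if only (C3) holds. If none holds, all three are constant on every piece. There are finitely many pieces and their union is connected, so each constant is the same on all pieces. Evaluating it at $\Lambda_{L^*}$ proves the first four rows of the table.

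*No other pairs occur when only (C1) and (C3) hold.* We first show that $Y$ is alone in its component. If $X$ were in that component, (C3) would give a directed path $X\to w\to\cdots\to Y$ of $L^*$ within it, and (b) would give (C2). So $X\to Y$ in $Q$. If $Y$ had a circle edge, orienting it toward $Y$ would again give (C2). Thus $Y$ has the same parents in all canonical MAGs, and $\delta_L=\delta$.

Consider a saturated piece. If $X\to Y$ is not in $B$, then (3) gives $DE=\delta$. Suppose that it is in $B$. A parent $p$ of $X$ in its own component would be a parent of $Y$ by Lemma 11, and would satisfy $p\rightsquigarrow Y$ by Lemma 12(3). This would give (C2). Hence $X$ is a source of $L$, and $\tau_L=\tau$.

If $B$ also contained $X\to w$ for an ancestor $w\ne Y$ of $Y$, then $w\in sp[X]\subseteq sp[Y]$ by Lemma 13. The edge $w\to Y$ would belong to $B$, and (a) would give (C2). So the sum in (2) vanishes, and $IE=\tau-\delta$ on the piece. ∎

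### B.4. Proofs of Theorem 8 and Corollary 9

**Lemma 15** *Let $u\to w$ be invisible in a canonical MAG. If that MAG has a directed path from $w$ to $v$ with no vertex in $vis(v)$, then $u\notin vis(v)$.*

**Proof** Suppose that $u\in vis(v)$. On the path $u\to w\to\cdots\to v$, keep only the last vertex in each component. By Lemma 12(1), this gives a path $b_0\to\cdots\to b_m=v$ in $Q$, with $m\ge1$. Choose a canonical MAG $L'$ in which every $b_i$ is a source.

For $1\le i<m$ we have $b_i\notin vis(v)$. If $b_i\to v$, this edge is therefore invisible in $L'$, and Lemma 11 gives $b_{i-1}\to v$. By backward induction, $b_i\to v$ for all $i<m$. Lemma 12(3) gives $b_0\in vis(v)$, so $b_0=u$.

Hence $w$ lies in the component of $b_1$, and $u\notin vis(w)=vis(b_1)$. This is a contradiction if $m=1$. If $m>1$, both $u\to b_1$ and $b_1\to v$ are invisible in $L'$. Then so is $u\to v$, which contradicts $u\in vis(v)$. ∎

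**Lemma 16** *Moves preserve $\Gamma$. Every $\Lambda$ supported on a canonical MAG can be carried to $\Gamma(\Lambda)$ by finitely many moves.*

These moves need not stay in $\mathcal L(\Sigma)$, and different moves may use different canonical MAGs.

**Proof** Let $\Lambda$ be supported on $L$ and put $A=I-\Lambda$. Fix $v$, and let $J$ be the set of vertices having a directed path to $v$ in $L$ with no vertex in $vis(v)$. In particular, $v\in J$. All parents of $J$ lie in $J\cup vis(v)$. Expanding $A_{JJ}^{-1}$ as a sum over paths shows that row $v$ of $I-\Gamma(\Lambda)$ is row $v$ of $A_{JJ}^{-1}A_{JV}$.

A move along an invisible edge $u\to w$ of $L$ keeps the matrix supported on $L$. It leaves $A_{JV}$ unchanged if $w\notin J$. If $w\in J$, then $u\in J$ by Lemma 15. The move then multiplies $A_{JV}$ on the left by an invertible matrix, which cancels in $A_{JJ}^{-1}A_{JV}$. So $\Gamma$ is preserved.

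For the second assertion, process the rows in a topological order of $L$. Suppose that each row $a$ before $v$ is supported on $vis(a)$. Let $u$ be the last vertex outside $vis(v)$ with $\Lambda_{vu}\ne0$. Let $N$ be the set of vertices in the component of $u$ that precede $v$.

By (F5), reorient the edges within $N$, without cycles or v-structures, so that $u$ comes first. No edge enters $N$ from the rest of its component, and the parent sets outside $N$ are unchanged. The result $L'$ is therefore canonical, with $u$ a source. The current matrix is supported on $L'$, since its $N\times N$ block is zero.

The edge $u\to v$ is invisible in $L'$. Use a move along it to set $\Lambda_{vu}$ to zero. The only other changes are to entries $\Lambda_{vp}$ with $p\in vis(u)$, and these vertices precede $u$. The matrix remains supported on $L$, because $v$ has the same parents in $L$ and $L'$. After finitely many repetitions, row $v$ is supported on $vis(v)$.

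The final matrix $\Lambda'$ has every row $v$ supported on $vis(v)$. Hence $\Lambda'=\Gamma(\Lambda')=\Gamma(\Lambda)$. ∎

**Proof of Theorem 8** Part (1) follows from Theorem 4 and Lemma 16. Every possible matrix is supported on a canonical MAG, so the condition in (2) is sufficient.

Suppose that the condition fails. By Lemma 16, some move changes $f$. Fix its canonical MAG $L$, its edge and its parameter $t$. By continuity, this move changes $f$ on a nonempty open set of matrices supported on $L$. By (F3), we can choose $\Lambda$ in this set, and an error covariance supported on $L$, so that $L$ is compatible with the resulting $\Sigma$. Then $\Lambda=\Lambda_L$. The moved matrix also belongs to $\mathcal L(\Sigma)$, by Lemma 11(4) and Theorem 4. So $f$ is not identified.

If $f$ is a polynomial, its change under this move is a nonzero polynomial in $\Lambda$. It vanishes only on a null set, which proves (3). ∎

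**Proof of Corollary 9** Let $\sigma$ be a path from $X$ to $Y$ in which each vertex is a visible parent of the next. Expanding the definition of $\Gamma$ gives $\Gamma(\Lambda)^\sigma=\sum_{\bar\pi=\sigma}\Lambda^\pi$. For all other paths $\sigma$, the product $\Gamma(\Lambda)^\sigma$ is zero. Thus the effect evaluated at $\Gamma(\Lambda)$ is
$$\sum_{\pi\text{ anchored}}c(\bar\pi)\Lambda^\pi.$$
Distinct paths give distinct monomials. Compare coefficients in each canonical MAG and apply Theorem 8(2). ∎

### B.5. Proof of Theorem 10

Take a selection model with graph $G$. Put $R=V\cap An(S)$ and $\bar R=R\cup S$. By (F6), no vertex of $R$ has an arrowhead in $P$. The induced graph $P[R]$ thus consists of circle edges and is chordal.

*Step 1: some $\Lambda'\in\mathcal L(\Sigma)$ agrees with $\Lambda$ in all columns outside $R$.* By (F1), two vertices of $R$ are adjacent in $P$ exactly when they are joined in $\bar R$ in $G$. Hence $\Sigma_{RR}$ is Markov to the undirected graph $P[R]$. Orient this graph without cycles or v-structures, with $X$ first if $X\in R$. Let the rows of $\Lambda'$ in $R$ be the corresponding regressions. Their errors are uncorrelated.

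For $v\in V\setminus R$, regress $\varepsilon_v$ on $\varepsilon_{\bar R}$. Only the districts of $\bar R$ that contain a spouse of $v$ contribute. Move the fitted part into the equation of $v$, and treat the terms in $\xi_S$ as constants. This defines row $v$ of $\Lambda'$. It differs from row $v$ of $\Lambda$ only at vertices of $R$ in the closures of those districts. The new error is independent of $\xi_{\bar R}$.

Define a graph $G'$ on $V$ as follows. Within $R$, use the chosen orientation. Give each $v\notin R$ its parents in $G$ and the additional parents just described. Make two vertices outside $R$ spouses if they are spouses in $G$, or if they have spouses in a common district of $\bar R$. Then $\Lambda'$ fits $G'$.

To check compatibility, fix $a,b,C$. The set $An_{G'}(\{a,b\}\cup C)$ is contained in $An_G(\{a,b\}\cup C\cup S)$. Each district of the first set that lies outside $R$ has its closure contained in a closure of the second set. Each remaining district is a single vertex of $R$, whose closure is a clique of $P[R]$. So every pair joined in the first set is joined in the second. By (F1), an m-connection in $G'$ gives one in $G$ given $C\cup S$, and hence a dependence under $\Sigma$. The converse is (F3). Thus $G'$ is compatible.

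Directed paths that start outside $R$ stay outside $R$ in both graphs. Visible parents have arrowheads in $P$, so $\Gamma(\Lambda)=\Gamma(\Lambda')$. If $X\notin R$, the two matrices also have the same effect pair.

*Step 2: the case $X\in R$.* Here $P$ has no arrowhead at $X$, so $X\rightsquigarrow w$ for every neighbor $w$. Suppose that (C2) and (C3) fail. Then
$$\tau-\delta=\sum_{w\ne Y}T^*_{Yw}(\Lambda_{L^*})_{wX}=0,$$
and Theorem 6 gives $IE=0$ on $\mathcal L(\Sigma)$. We show that the selection model also has $IE=0$. With $T=(I-\Lambda)^{-1}$, it suffices to prove $T_{Yw}=0$ for every child $w\ne Y$ of $X$ in $G$.

First let $w\notin R$. In $G'$, the vertex $X$ has no parents or spouses, so adding $X\leftrightarrow w$ joins no new pair. Hence $\Lambda'+tE_{wX}$ is possible for all $t$. The slope of $IE$ on this line is $T_{Yw}$, which must vanish.

Next let $w\in R$, and suppose that $T_{Yw}\ne0$. A directed path from $w$ to $Y$ in $G$ makes these variables dependent given $X$ under $\Sigma$. Choose a canonical $L$ in which the ordering of the component of $X$ begins with $X,w$. There $w$ has no spouse, and its only parent is $X$. Therefore
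$$T^L_{Yw}=\operatorname{Cov}(\xi_Y,\varepsilon_w^L)/\operatorname{Var}(\varepsilon_w^L)\ne0.$$
A move along $X\to w$ then changes $IE$ within $\mathcal L(\Sigma)$, a contradiction.

If $X$ and $Y$ are nonadjacent, then $DE=\delta=0$. The pair lies on the line of Theorem 6 if (C3) holds, and equals $(0,0)=(\tau,\delta)$ otherwise. If they are adjacent, then (C1) holds. The set in Theorem 6 is the plane under (C2), and it contains the pair if both (C2) and (C3) fail. Only the exceptional case remains.

*Step 3: the exceptional case.* Suppose that $P$ has no arrowhead at $X$ and that (C1) and (C3) hold, with $w$ as in (C3). Start from the model $\Lambda_{L^*}$, in which $X$ has no parents or spouses. Change the variance of $\xi_X$ to $3\Sigma_{XX}$, and introduce two further independent Gaussian variables $\eta_w,\eta_Y$ with that variance.

For $v\in\{w,Y\}$, add a selection variable $S_v=\xi_X+\eta_v$. Increase the coefficient of $X\to v$ by $t_v$, and add $t_v\eta_v$ to the error of $v$. The equation of $v$ changes by $t_vS_v$. Given $S_w$ and $S_Y$, this change is a constant and $\xi_X$ has variance $\Sigma_{XX}$. The conditional covariance is therefore $\Sigma$.

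The new graph is $L^*$ together with the edges $X\to S_v\leftrightarrow v$. Since $X$ is already a parent of $v$ and has no parents or spouses, no new pair of vertices in $V$ is joined in any ancestral set. By (F1), this is a selection model. Its effect pair is
$$(\tau+t_Y+t_wT^*_{Yw},\ \ \delta+t_Y),$$
and these pairs cover the plane. ∎

## References

A. Bellot. Towards bounding causal effects under Markov equivalence. In *Uncertainty in Artificial Intelligence*, 2024.

J. R. S. Blair and B. Peyton. An introduction to chordal graphs and clique trees. In *Graph Theory and Sparse Matrix Computation*. Springer, 1993.

L. Chen and J. M. Mooij. Complete causal identification from ancestral graphs under selection bias. arXiv:2603.26301, 2026.

D. M. Chickering. A transformational characterization of equivalent Bayesian network structures. In *Uncertainty in Artificial Intelligence*, 1995.

J. Draisma, S. Kuhnt, and P. Zwiernik. Groups acting on Gaussian graphical models. *The Annals of Statistics*, 41(4), 2013.

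M. Drton and J. Yu. On a parametrization of positive semidefinite matrices with zeros. *SIAM Journal on Matrix Analysis and Applications*, 31(5), 2010.

M. Drton, R. Foygel, and S. Sullivant. Global identifiability of linear structural equation models. *The Annals of Statistics*, 39(2), 2011.

R. Foygel, J. Draisma, and M. Drton. Half-trek criterion for generic identifiability of linear structural equation models. *The Annals of Statistics*, 40(3), 2012.

F. R. Guo and E. Perković. Efficient least squares for estimating total effects under linearity and causal sufficiency. *Journal of Machine Learning Research*, 23, 2022.

A. Jaber, J. Zhang, and E. Bareinboim. Causal identification under Markov equivalence: Completeness results. In *International Conference on Machine Learning*, 2019.

Y. Liu, Z. Fang, Y. He, Z. Geng, and C. Liu. Local causal network learning for finding pairs of total and direct effects. *Journal of Machine Learning Research*, 21, 2020.

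M. H. Maathuis, M. Kalisch, and P. Bühlmann. Estimating high-dimensional intervention effects from observational data. *The Annals of Statistics*, 37(6A), 2009.

D. Malinsky and P. Spirtes. Estimating bounds on causal effects in high-dimensional and possibly confounded systems. *International Journal of Approximate Reasoning*, 88, 2017.

P. Nandy, M. H. Maathuis, and T. S. Richardson. Estimating the effect of joint interventions from observational data in sparse high-dimensional settings. *The Annals of Statistics*, 45(2), 2017.

M. W. Park and S. Lee. Counterfactual identification under Markov equivalence. arXiv:2612.36892, 2026.

J. Pearl. Direct and indirect effects. In *Uncertainty in Artificial Intelligence*, 2001.

E. Perković, J. Textor, M. Kalisch, and M. H. Maathuis. Complete graphical characterization and construction of adjustment sets in Markov equivalence classes of ancestral graphs. *Journal of Machine Learning Research*, 18, 2018.

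T. Richardson. Markov properties for acyclic directed mixed graphs. *Scandinavian Journal of Statistics*, 30(1), 2003.

T. Richardson and P. Spirtes. Ancestral graph Markov models. *The Annals of Statistics*, 30(4), 2002.

P. Spirtes, T. Richardson, C. Meek, R. Scheines, and C. Glymour. Using path diagrams as a structural equation modeling tool. *Sociological Methods & Research*, 27(2), 1998.

D. Tramontano, Y. Kivva, S. Salehkaleybar, M. Drton, and N. Kiyavash. Causal effect identification in LiNGAM models with latent confounders. arXiv:2406.02049, 2024.

T.-Z. Wang, T. Qin, and Z.-H. Zhou. Estimating possible causal effects with latent variables via adjustment. In *International Conference on Machine Learning*, 2023.

J. Zhang. On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias. *Artificial Intelligence*, 172, 2008a.

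J. Zhang. Causal reasoning with ancestral graphs. *Journal of Machine Learning Research*, 9, 2008b.

J. Zhang and P. Spirtes. A transformational characterization of Markov equivalence for directed acyclic graphs with latent variables. In *Uncertainty in Artificial Intelligence*, 2005.
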